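# Memory Capacity of Prompt Tuning in Lipschitz Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer et al. (2025) bound the memory of prompt tuning through the Lipschitz constant $L$ of a transformer of embedding dimension $d$. They show that memory grows at most linearly with prompt length, and that prompts of any length can prescribe at most $O(L^d\log(L/\varepsilon))$ output distributions to accuracy $\varepsilon$. We determine how far these bounds can be improved.

First, the least Lipschitz constant that allows $k\ge2$ distributions to be prescribed with $B$ bits of accuracy is $B+k^{1/d}\sqrt B$, up to constants and a factor $B^{O(1/d)}$. The exponent $d$ is therefore optimal. However, capacity decreases like $(L/\sqrt B)^d$ and collapses to a single input when $B$ is about $L$.

Second, the $L^d$ limit does not extend to the standard objective, in which output tokens are prescribed. There the capacity is $\exp(\Theta(L^d))$, and it is unbounded if only the last token is read. In both cases, prompts of linear length suffice.

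## 1 Introduction

Prompt tuning adapts a frozen transformer by optimizing a sequence of vectors, the pre-prompt, placed before every input (Lester et al., 2021). A basic measure of its power is the number $k$ of inputs on which one pre-prompt can impose arbitrary outputs.

Meyer, Michelessa, Chaux and Tan (2025) gave two upper bounds on this number. Their Theorem 4.7 gives $k=O(n/m)$ for pre-prompts of length $n$ and inputs of length $m$. Their Theorem 4.10 views the transformer as an $L$-Lipschitz map on probability measures. At a fixed embedding radius, it gives $k=O(L^d\log(L/\varepsilon))$ whatever the value of $n$. Both bounds come from counting, without a matching construction. This leaves two questions.

*How much memory does a given Lipschitz constant allow? And does the answer depend on which part of the output is read?*

We answer both with constructions and nearly matching impossibility results. In the table, $B=\log_2(1/\varepsilon)$ and constants depend on $d$.

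| Prescribed output | Least Lipschitz constant for $k\ge2$ inputs | Capacity for fixed $\varepsilon$ and large $L$ |
|---|---|---|
| Whole output distribution | $(B+k^{1/d}\sqrt B)\,B^{O(1/d)}$ | $\Theta(L^d)$ |
| Tokens at all input positions | $\Theta((\log k)^{1/d})$ | $\exp(\Theta(L^d))$ |
| Last token | $\Theta(1)$ | Unbounded |

### 1.1 Contributions

- We construct transformers that store $k$ output sequences of length $m$ in $12km$ prompt tokens, for $k$ up to $\exp(cL^d)$. The linear bound is thus attained far beyond the mean-field threshold (Section 4.2).
- We show that the mean-field threshold has the right exponent. We lower it by a factor of about $B^{d/2}$, and match the improved bound up to a power of $B$ that does not depend on $d$ (Section 4.3).
- We prove that no $L$-Lipschitz transformer can memorize output distributions on even two inputs once $B\ge CL^{1+2/d}$ (Section 5).

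### 1.2 Related Works

**Limitations of Prompt Tuning.** Wang et al. (2023) exhibit two examples that a single-layer transformer cannot be prompted to fit. Meyer et al. (2025) treat arbitrary depth, and we work in their setting. Their later paper (Meyer et al., 2026) bounds the number of generated sequences under finite-precision assumptions, and assesses tightness experimentally.

**Constructions.** Universality theorems for prompting (Wang et al., 2023; Hu et al., 2025; Hsu and Lai, 2026) do not seek the least Lipschitz constant. Neither do the approximation and interpolation theorems for measures of Furuya et al. (2025) and Geshkovski et al. (2024).

The closest result to our interpolation tool is due to Furuya, Murari and Schönlieb (2026). They approximate scalar in-context maps while preserving Lipschitz bounds, after lifting to a larger dimension. Here the dimension must stay equal to $d$, since it is the exponent under study. We also need sensitivity to the context to be measured on average over tokens.

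**Geometry of Wasserstein Spaces.** Kloeckner (2015) measures the size of these spaces using ultrametric subsets. Our extension step follows the Whitney partition-of-unity method, as developed by Lee and Naor (2005). Our covering argument uses the adaptive partitions of Birman and Solomjak (1967).

Multiscale obstructions to Lipschitz rearrangement appear in Burago and Kleiner (1998) and Dymond et al. (2018). The one in Section 5 uses a discrete form of the functional $\int\rho^{1-1/d}$, which McCann (1997) connected to the Brunn–Minkowski inequality.

### 1.3 Notations

We fix $d\ge5$. The positive constants $c,C$ depend only on $d$ and may change between occurrences. On $\mathbb R^d$, $\|\cdot\|$ is the maximum norm, and tokens lie in its ball $Q=[0,1]^d$. Changing the center or radius of this ball only rescales $\varepsilon$.

For a sequence $\mathbf Z=[z_1,\dots,z_N]$, put
$$\|\mathbf Z\|_{\rm av}=\Big(\frac1N\sum_t\|z_t\|^2\Big)^{1/2},\qquad \mathrm M(\mathbf Z)=\frac1N\sum_t\delta_{z_t}.$$
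We write $\mathcal P(Q)$ for the probability measures on $Q$, $W$ for the 2-Wasserstein distance, and $f_\sharp\mu$ for a pushforward. An *ultrametric* is a metric satisfying $u(x,z)\le\max\{u(x,y),u(y,z)\}$.

## 2 Lipschitz Transformers

### 2.1 The Architecture

We use the unmasked architecture of Meyer et al. (2025). A transformer is a composition of layers
$$\mathbf Z\mapsto\operatorname{MLP}(\mathbf Z+\operatorname{Att}(\mathbf Z,\mathbf Z)).$$
Here $\operatorname{Att}$ is multi-head softmax attention, and the MLP acts on each token by
$$z\mapsto z+\mathbf W_2\operatorname{ReLU}(\mathbf W_1z+\mathbf b_1)+\mathbf b_2.$$
Tokens have dimension $d$ at every layer. The depth and the hidden width of the MLP are unrestricted.

### 2.2 The Mean-Field Lipschitz Constant

**Definition 2.1 (Lipschitz Transformer).** For $L\ge1$, let $\mathcal T(L)$ be the set of transformers $\tau$ that send sequences in $Q$ to sequences in $Q$ and satisfy
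$$W\big(\mathrm M(\tau(\mathbf Z)),\mathrm M(\tau(\mathbf Z'))\big)\le L\,W\big(\mathrm M(\mathbf Z),\mathrm M(\mathbf Z')\big)$$
for all sequences $\mathbf Z,\mathbf Z'$ in $Q$, of any lengths.

Since empirical measures are dense, this says that the mean-field generalization of $\tau$ is $L$-Lipschitz on $\mathcal P(Q)$.

**Lemma 2.2.** *The inequality in Definition 2.1 holds if and only if $\tau$ is $L$-Lipschitz for $\|\cdot\|_{\rm av}$ on every $Q^N$. In that case,*
$$\|\tau(\mathbf Z)_t-\tau(\mathbf Z)_{t'}\|\le L\|z_t-z_{t'}\|\qquad\text{for all }t,t'.\tag{1}$$

The proof is in Appendix A. The comparison between the two Lipschitz constants goes back to Castin et al. (2024).

### 2.3 Interpolation with a Controlled Lipschitz Constant

Both of our constructions specify a transformer on finitely many contexts. The next result extends such a specification to all contexts.

**Proposition 2.3.** *Let $S\subset Q$ be finite, with an ultrametric $u(x,y)\le\|x-y\|$. Let $\mathcal A$ be a finite set of labels with an ultrametric $U$. To each $a\in\mathcal A$, associate a probability measure $\mu_a$ on $S$ and a map $g_a:S\to Q$. Suppose that $\Lambda\ge1$ and that, for all points and labels,*

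1. $\|g_a(x)-g_a(y)\|\le\Lambda u(x,y)$;
2. $U(a,a')\le\|u(\cdot,\operatorname{supp}\mu_{a'})\|_{L^2(\mu_a)}$;
3. $\|g_a-g_{a'}\|_{L^2(\mu_{a''})}\le\Lambda U(a,a')$.

*Then for every $\eta>0$ there is $\tau\in\mathcal T(10^4\Lambda)$ such that $\|\tau(\mathbf Z)_t-g_a(z_t)\|\le\eta$ for all $t$ whenever $\mathrm M(\mathbf Z)=\mu_a$.*

Condition 2 asks that contexts with distant labels be far apart. Condition 3 asks that nearby labels prescribe nearby outputs. The proof is in Appendix B.

## 3 Covering and Packing at Several Scales

We use the Gilbert–Varshamov bound: $\{0,1\}^N$ contains at least $2^{N/6}$ words, any two of which differ in at least $N/4$ places. To *encode* a message of at most $N/6$ bits means to apply a fixed injection into this set.

The following packing estimate is standard.

**Proposition 3.1.** *For $0<\rho<1$, the space $\mathcal P(Q)$ contains at least $\exp(c\rho^{-d})$ measures at mutual distance greater than $\rho$.*

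*Proof.* Take $N$ pairs of points, with all $2N$ points $cN^{-1/d}$-separated. A codeword selects one point from each pair. The uniform measures on these selections are $cN^{-1/d}/2$-separated. Take $N$ of order $\rho^{-d}$ when $\rho$ is small, and use $\delta_{\mathbf0},\delta_{\mathbf1}$ otherwise. ∎

At a single scale, covering numbers therefore cannot be much smaller than those used by Meyer et al. Our improvement comes from letting each measure choose its own scale.

**Proposition 3.2.** *Let $s\ge2$ be an integer and $0<\delta\le s^{-1/2}$. Then $\mathcal P(Q)=\mathcal E_1\cup\dots\cup\mathcal E_s$, where $\mathcal E_j$ is a union of at most*
$$\exp\Big(C\Big(\frac{2^j}{\delta\sqrt s}\Big)^d\log s\Big)$$
*sets of diameter at most $2^{-j}\delta$.*

Taking $s=2$ shows that $\exp(C\delta^{-d})$ sets of diameter at most $\delta$ cover $\mathcal P(Q)$. A choice among $s$ scales multiplies this exponent by $s^{-d/2}\log s$. The proof is in Appendix C.

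## 4 The Memorization Capability of Lipschitz Transformers

### 4.1 Accessible Outputs

**Definition 4.1 (Accessibility and Memorization).** Fix $\tau$ and inputs $\mathbf X^1,\dots,\mathbf X^k\in Q^m$. A pre-prompt is any nonempty finite sequence in $Q$.

- Let $1\le w\le m$. A list $\mathbf Y^1,\dots,\mathbf Y^k\in Q^w$ is *$\varepsilon$-accessible* if one pre-prompt $\mathbf P$ brings, for every $i$, each of the last $w$ tokens of $\tau([\mathbf P,\mathbf X^i])$ within $\varepsilon$ of its counterpart in $\mathbf Y^i$.
- A list $\nu_1,\dots,\nu_k\in\mathcal P(Q)$ is *$\varepsilon$-accessible* if one pre-prompt satisfies $W(\mathrm M(\tau([\mathbf P,\mathbf X^i])),\nu_i)\le\varepsilon$ for every $i$.

If all lists of the corresponding kind are accessible, we say that $\tau$ *memorizes $w$ tokens*, or *memorizes distributions*, on these inputs.

The case $w=m$ is the standard objective. Lists of distributions are the objects counted in the proof of Theorem 4.10 of Meyer et al. (2025).

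### 4.2 The Capacity for Output Sequences

**Theorem 4.2.** *Let $k\ge2$ and $0<\varepsilon\le1/4$.*

*(a) If $m\ge6\lceil\log_2k\rceil$ and $1\le w\le m$, then some $\tau\in\mathcal T(Cw^{1/d})$ memorizes $w$ tokens on $k$ inputs of length $m$, using pre-prompts of length $12kw$.*

*(b) If $\tau\in\mathcal T(L)$ memorizes $w$ tokens on $k$ inputs of length $m$, then $w\le CL^d$. If $w=m$, then also $\log k\le CL^d$.*

For $w=m$, the largest possible $k$ is therefore $\exp(\Theta(L^d))$. The prompt length is optimal up to the factor 12, since the linear bound of Meyer et al. forces $n\ge km$ as $\varepsilon\to0$. For $w=1$, a single Lipschitz constant suffices for all $k$ and $\varepsilon$.

*Sketch of Proof.* We spread the targets over $n$ prompt tokens with an error-correcting code. Substantially different lists then give pre-prompts at distance of order $n^{-1/d}$. Their outputs differ on only $w$ tokens, which costs at most $\sqrt{w/n}$ in Wasserstein distance. The ratio of these quantities stays bounded as $n$ grows. Appendix D gives the full proof.

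**Remark 4.3.** Meyer et al. (2025, Remark 4.6) suggest recovering the standard objective from the distributional one. Theorem 4.2 shows that their threshold does not carry over. Our transformer depends on $k$ and $\varepsilon$, so this is compatible with each fixed transformer having finite memory.

### 4.3 The Capacity for Output Distributions

Let $L_k(\varepsilon)$ be the infimum of the $L\ge1$ for which some $\tau\in\mathcal T(L)$ memorizes distributions on some $k$ inputs.

**Theorem 4.4.** *For $k\ge2$, $0<\varepsilon\le1/64$ and $B=\log_2(1/\varepsilon)$,*
$$c\left(B^{\frac d{d+2}}+\sqrt B\,\Big(\frac{k}{B\log B}\Big)^{1/d}\right)\le L_k(\varepsilon)\le C\left(B^{\frac{d+2}d}+\sqrt B\,(kB^3)^{1/d}\right).$$

To restate this, let $K$ be the largest number of inputs on which a member of $\mathcal T(L)$ memorizes distributions. While $B\le cL^{d/(d+2)}$,
$$\frac c{B^3}\Big(\frac L{\sqrt B}\Big)^d\le K\le C\,B\log B\,\Big(\frac L{\sqrt B}\Big)^d.$$
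At the end of this range, $K$ is still at least $cL^{d/2-2}$. Once $B\ge CL^{(d+2)/d}$, it is at most one.

*Sketch of Proof.* There are three steps.

- We divide the inputs into about $B/2$ groups, one per scale. By Proposition 3.2, every pre-prompt carries little information at one of these scales, so it fails on the corresponding group.
- The term independent of $k$ comes from Section 5.
- For the construction, we describe all targets as images of one source measure. We encode the $j$-th digits of these maps in a block of tokens of mass about $1/B$. Reading a block of this mass costs the factor $\sqrt B$.

Appendix E gives the full proof.

**Remark 4.5 (Listing Examples Is Suboptimal).** Suppose a pre-prompt consists of $k$ blocks of one fixed length, with block $i$ depending only on $(\mathbf X^i,\nu_i)$. Changing $\nu_1$ from $\delta_{\mathbf0}$ to $\delta_{\mathbf1}$ moves the context by at most $k^{-1/2}$, and the first output by at least $1/2$. Hence $k\le4L^2$. At fixed accuracy, coded pre-prompts reach order $L^d$.

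## 5 The Limit on Accuracy with Two Inputs

Let $\sigma_j$ be the uniform measure on the centers of the $2^{jd}$ dyadic cubes of side $2^{-j}$. One measure cannot be mapped into many of these grids with a small Lipschitz constant.

**Lemma 5.1.** *Let $\lambda\in\mathcal P(Q)$ have finite support, and let $L\ge1$ and $0<\theta\le1$. Suppose that for $j=1,\dots,s$ there are an $L$-Lipschitz map $f_j:\operatorname{supp}\lambda\to Q$ and a measure $\sigma_j'\in\mathcal P(Q)$ with*
$$\sigma_j'\ge\theta\,(f_j)_\sharp\lambda,\qquad W(\sigma_j',\sigma_j)\le\theta\,2^{-(d+1)s-4}.$$
*Then $s\le(4L+1)(4/\theta)^{1/d}$.*

**Theorem 5.2.** *Let $\tau\in\mathcal T(L)$, and let $\mathbf X^1,\mathbf X^2$ be inputs of any common length. If $\log_2(1/\varepsilon)\ge CL^{1+2/d}$, then some pair $(\sigma_j,\delta_{\mathbf0})$ is not $\varepsilon$-accessible.*

*Sketch of Proof.* The two outputs must differ, so the pre-prompt cannot dilute the input too much. The fixed tokens of $\mathbf X^1$ must therefore fit into every grid. Each grid forces gaps between these tokens at its own scale, and Brunn–Minkowski shows that the gaps eventually cannot fit in $Q$. Appendix F proves both statements.

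## 6 Conclusion

The linear bound of Meyer et al. and the exponent in their mean-field bound are both optimal under their hypotheses. The dependence on accuracy can be improved substantially, and Theorem 4.4 determines it up to a factor $B^{O(1/d)}$ in the Lipschitz constant. For token outputs, the same hypotheses allow exponentially more memory, or unbounded memory.

Our constructions are very large, and only their end-to-end Lipschitz constant is controlled. They do not predict the behavior of trained models. They show that substantially stronger bounds must use further information, such as model size or layerwise norms. We leave open the remaining factor $B^{O(1/d)}$ and the case of masked attention.

## A Proof of Lemma 2.2

A transformer commutes with permuting tokens and with repeating every token equally often. After these operations, any two sequences have the same length and satisfy $W(\mathrm M(\mathbf Z),\mathrm M(\mathbf Z'))=\|\mathbf Z-\mathbf Z'\|_{\rm av}$. The sequence inequality therefore implies the Wasserstein inequality.

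Conversely, fix $\mathbf Z$ and let $\mathbf Y=\tau(\mathbf Z)$. If $\mathbf Y'$ is close enough to $\mathbf Y$, then $y_t$ is a nearest token of $\mathbf Y$ to $y'_t$ for each $t$. Thus $W(\mathrm M(\mathbf Y),\mathrm M(\mathbf Y'))=\|\mathbf Y-\mathbf Y'\|_{\rm av}$. By continuity of $\tau$,
$$\|\tau(\mathbf Z)-\tau(\mathbf Z')\|_{\rm av}\le L\|\mathbf Z-\mathbf Z'\|_{\rm av}$$
for all $\mathbf Z'$ near $\mathbf Z$. This extends along segments to the convex set $Q^N$.

For (1), let $\mathbf Z'$ be $\mathbf Z$ with positions $t,t'$ exchanged. ∎

## B Proof of Proposition 2.3

We will use two coordinates to describe a token, two to describe the context, and one to take averages.

### B.1 Extending through the Plane

**Lemma B.1.** *Let $S$ be a finite subset of a finite-dimensional normed space $E$, with an ultrametric $u(x,y)\le\|x-y\|$. There are smooth maps $\xi:E\to\mathbb R^2$ and $R:\mathbb R^2\to\mathbb R^S$ such that $\pi=R\circ\xi$ takes values in probability vectors and $\pi(y)=\delta_y$ for $y\in S$.*

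*Moreover, wherever $D\pi(z)\ne0$, we have $D\pi(z)=(\delta_y-\delta_{y'})\ell$, where $y,y'\in S$ and the linear form $\ell$ satisfy, for some $\rho>0$,*
$$\|\ell\|\le32/\rho,\qquad u(y,y')\le\rho,\qquad\operatorname{dist}(z,S)\le\rho.$$

*Proof.* For each integer $j$, partition $S$ by the equivalence relation $u\le2^{-j}$. Keep a finite range of levels, starting with one class and ending with singletons. The pairs $v=(j,A)$, where $A$ is a class at level $j$, form a rooted tree. Write $o$ for its root and $v^-$ for the parent of $v$, and choose $y_v\in A$.

For $v=(j,A)\ne o$, choose a smooth $2^{j+3}$-Lipschitz function $\beta_v:E\to[0,1]$ with
$$\beta_v(z)=1\ \text{ if }\operatorname{dist}(z,A)\le2^{-j-2},\qquad \beta_v(z)=0\ \text{ if }\operatorname{dist}(z,A)\ge2^{-j-1}.$$
Such a function is obtained by mollifying a piecewise linear function of the distance. Put $\beta_o=1$.

Distinct classes at level $j$ are more than $2^{-j}$ apart, so at most one of their functions is positive at any point. Also, $\beta_v(z)>0$ implies $\beta_{v^-}(z)=1$. The nodes with $\beta_v(z)>0$ therefore form a path from the root, and all but possibly the last have value one.

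Draw the tree in the plane with straight, noncrossing edges, placing $v$ at $p_v$. Then
$$\xi(z)=p_o+\sum_{v\ne o}\beta_v(z)(p_v-p_{v^-})$$
always lies on the drawing. Fix a smooth $\vartheta:[0,1]\to[0,1]$ that equals zero near $0$ and one near $1$, with $|\vartheta'|\le2$. On each edge, set
$$R\big((1-t)p_{v^-}+tp_v\big)=(1-\vartheta(t))\delta_{y_{v^-}}+\vartheta(t)\delta_{y_v}.$$
This map is constant near nodes and smooth along edges. A partition of unity extends it smoothly to the plane. We obtain
$$\pi(z)=\delta_{y_o}+\sum_{v\ne o}\vartheta(\beta_v(z))(\delta_{y_v}-\delta_{y_{v^-}}).$$
For $z\in S$, the sum telescopes to $\delta_z$. At any $z$, at most one node $v=(j,A)$ contributes to the derivative, and $\rho=2^{1-j}$ gives the three bounds. ∎

For a function $f$ on $S$, write $\bar f(z)=\sum_y\pi(z)_yf(y)$. If $f$ is $\Lambda$-Lipschitz for $u$, the derivative formula shows that $\bar f$ is a $32\Lambda$-Lipschitz extension of $f$.

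### B.2 Realization in Dimension $d$

For maps on sequences, write $G_n\to G$ if the following holds on every bounded set of tokens, uniformly in the sequence length: the tokens of $G_n-G$ tend uniformly to zero, and its Lipschitz constant for $\|\cdot\|_{\rm av}$ tends to zero.

**Lemma B.2.** *Let $\xi:\mathbb R^d\to\mathbb R^2$, $\Phi:\mathbb R^2\to\mathbb R^p$, $\zeta:\mathbb R^p\to\mathbb R^2$ and $F:\mathbb R^4\to\mathbb R^d$ be smooth. Then*
$$G(\mathbf Z)_t=F\Big(\xi(z_t),\ \zeta\Big(\int\Phi\circ\xi\,d\mathrm M(\mathbf Z)\Big)\Big)$$
*is a limit of transformers in this sense.*

*Proof.* Call a map *elementary* if it applies a smooth function to each token, or replaces some coordinates by their averages over the sequence.

Suppose $E$ is elementary, $H$ is a composition of elementary maps, $E_n\to E$ and $H_n\to H$. We claim that $E_n\circ H_n\to E\circ H$. First, $(E_n-E)\circ H_n\to0$, because the $H_n$ are eventually uniformly bounded and Lipschitz. Next, $E\circ H_n\to E\circ H$ is immediate if $E$ is an averaging map. For a smooth tokenwise map $f$, it follows from the estimate, valid on bounded sets,
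$$\|f(x)-f(x')-f(y)+f(y')\|\le C_f\|x-x'-y+y'\|+C_f(\|x-y\|+\|x'-y'\|)\|y-y'\|.$$
We may therefore approximate each factor of a composition separately.

Polynomials are locally dense in $C^1$, and every polynomial is a linear combination of powers of linear forms. We may thus assume that $\zeta=\sum_j\psi_j\circ\ell_j$, a finite sum with linear forms $\ell_j$ and polynomials $\psi_j:\mathbb R\to\mathbb R^2$.

Now $G$ can be computed by elementary maps in dimension $d$. Start with $z\mapsto(\xi(z),0,\dots,0)$. For each $j$:

1. Write $\ell_j(\Phi(\xi(z)))$ in coordinate 5, computing it from the first two coordinates.
2. Replace coordinate 5 by its average.
3. Add $\psi_j$ of this average to coordinates 3 and 4.

Finally, apply $F$ to the first four coordinates.

It remains to approximate each step by a layer. For a tokenwise map $f$, set attention to zero. Approximate $f-\mathrm{id}$ by a sum of univariate polynomials of linear forms, and replace those polynomials by piecewise linear interpolants. The interpolants converge locally in Lipschitz norm and are sums of ReLU units and constants.

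For the average, use one head with zero queries and keys, and with $\mathbf W_{\rm o}\mathbf W_{\rm v}=Te_5e_5^\top$. Let the MLP divide coordinate 5 by $T$. That coordinate becomes its average plus $1/T$ times its old value. This converges to the required map as $T\to\infty$. ∎

### B.3 Completion of the Proof

Apply Lemma B.1 to $(S,u)$. Consider the finite family of functions
$$\varphi_a=u(\cdot,\operatorname{supp}\mu_a),\qquad\varphi_{aa'}=\frac{\|g_a-g_{a'}\|}{2\Lambda}.$$
They are nonnegative and 1-Lipschitz for $u$, the latter by Condition 1. Choose $\eta_0>0$ with $\eta_0\le U(a,a')/2$ whenever $a\ne a'$. Define the vector
$$\Psi(\mu)=\left(\Big(\eta_0^2+\int\bar\varphi^2\,d\mu\Big)^{1/2}\right)_\varphi,$$
indexed by this family and equipped with the maximum norm. The map $\Psi\circ\mathrm M$ is 32-Lipschitz for $\|\cdot\|_{\rm av}$. Condition 2, applied in coordinate $\varphi_{a'}$, gives for $a\ne a'$
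$$\|\Psi(\mu_a)-\Psi(\mu_{a'})\|\ge U(a,a')-\eta_0\ge U(a,a')/2.$$
Apply Lemma B.1 to the points $\Psi(\mu_a)$ with ultrametric $U/2$, obtaining $\pi'$. Define
$$G(\mathbf Z)_t=\sum_a\pi'\big(\Psi(\mathrm M(\mathbf Z))\big)_a\,\bar g_a(z_t).$$
This map takes values in $Q$ and interpolates the data exactly. It has the form required by Lemma B.2, because $\pi$ and $\pi'$ factor through the plane and $x\mapsto\sqrt{\eta_0^2+x}$ extends smoothly from $[0,\infty)$.

Differentiate $G$ in a direction of $\|\cdot\|_{\rm av}$-norm one, and let $\mu=\mathrm M(\mathbf Z)$. The derivatives of the $\bar g_a$ contribute at most $32\Lambda$.

If $D\pi'\ne0$ at $\Psi(\mu)$, it equals $(\delta_a-\delta_{a'})\ell$ with $a\ne a'$, $\|\ell\|\le32/\rho$ and $U(a,a')/2\le\rho$. Also, $\Psi(\mu)$ is within $\rho$ of some $\Psi(\mu_{a''})$. Convexity gives $\|\bar g_a-\bar g_{a'}\|\le2\Lambda\bar\varphi_{aa'}$ pointwise. By Condition 3,
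$$\|\bar g_a-\bar g_{a'}\|_{L^2(\mu)}\le2\Lambda\Psi(\mu)_{\varphi_{aa'}}\le2\Lambda\big(\rho+\eta_0+U(a,a')/2\big)\le6\Lambda\rho.$$
Hence $G$ has Lipschitz constant at most $32\Lambda+32\cdot32\cdot6\Lambda=6176\Lambda$.

Approximate $G$ by Lemma B.2, and append the 1-Lipschitz layer
$$z\mapsto z+\operatorname{ReLU}(-z)-\operatorname{ReLU}(z-\mathbf1),$$
which clips to $Q$. Lemma 2.2 completes the proof. ∎

## C Proof of Proposition 3.2

Put $b=2^d$, $\kappa=d/(d+2)$ and $N_i=4^{\kappa i}$. Then
$$N_i4^{-i}=4^{-(1-\kappa)i}=N_i^{-2/d},\qquad4^{-\kappa}=b^{\kappa-1}.$$
Assign boundaries so that the dyadic cubes of each level partition $Q$, and write $\ell(R)$ for the side of a cube $R$. We use two transport inequalities.

First, Proposition 1 of Weed and Bach (2019) gives
$$W(\mu,\mu')^2\le4\sum_{R\text{ dyadic}}\ell(R)^2|\mu(R)-\mu'(R)|.\tag{2}$$
Second, if $\nu$ is uniform on each of the $b$ children of $Q$, with masses $p_1,\dots,p_b$, then
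$$W(\nu,\mathrm{Leb})^2\le2\,\mathrm{KL}(\nu\,\|\,\mathrm{Leb})\le2b\sum_r(p_r-1/b)^2.\tag{3}$$
The first inequality in (3) is Talagrand's (1996) Gaussian inequality $W_2^2\le2\,\mathrm{KL}$, transferred by the coordinatewise Gaussian distribution function, which is 1-Lipschitz. The second follows from $\log x\le x-1$.

**Adaptive histograms.** Fix $\mu\in\mathcal P(Q)$ and give each dyadic cube the weight $\omega(R)=\mu(R)\ell(R)^2$. Let $\mathcal R_i$ be the finite partition into maximal cubes of weight at most $4^{-i}$. Let $\mathcal G_i\subset\mathcal R_i$ consist of those with weight greater than $4^{-i-1}$.

A child has at most a quarter of its parent's weight. Thus $\mathcal R_0=\{Q\}$, and $\mathcal R_{i+1}$ is obtained by splitting each cube of $\mathcal G_i$ once. Let $\mu_i$ spread the mass $\mu(R)$ uniformly over each $R\in\mathcal R_i$.

For a cube of positive mass, let $p_r$ be the fractions of its mass in its children, and put $\chi(R)=\sum_r(p_r-1/b)^2$. Strong concavity of $x^\kappa$ on $[0,1]$ gives
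$$\omega(R)^\kappa-\sum_{R'\text{ child of }R}\omega(R')^\kappa=\omega(R)^\kappa\Big(1-b^{\kappa-1}\sum_rp_r^\kappa\Big)\ge c\,\omega(R)^\kappa\chi(R).\tag{4}$$
Consequently $V_i=\sum_{R\in\mathcal R_i}\omega(R)^\kappa$ is nonincreasing, with $V_0=1$. Its decrements $\Delta_i=V_i-V_{i+1}$ sum to at most one. Also $\#\mathcal G_i\le N_{i+1}$, so $\#\mathcal R_i\le CN_i$. In particular, $W(\mu,\mu_i)^2\le CN_i4^{-i}\to0$.

**The normalized errors are square-summable.** Apply (3) inside each cube that is split, and then use (4):
$$W(\mu_i,\mu_{i+1})^2\le C\sum_{R\in\mathcal G_i}\omega(R)\chi(R)\le CN_i^{-2/d}\Delta_i.$$
The triangle inequality gives
$$e_i(\mu):=N_i^{1/d}W(\mu,\mu_i)\le C\sum_{l\ge i}2^{-(1-\kappa)(l-i)}\sqrt{\Delta_l}.$$
By Young's convolution inequality, there is $C_1=C_1(d)$ such that
$$\sum_{i\ge0}e_i(\mu)^2\le C_1\qquad\text{for every }\mu.\tag{5}$$

**Counting histograms.** The *$i$-th record* of $\mu$ lists the families $\mathcal G_0,\dots,\mathcal G_{i-1}$, together with the integer $\lfloor s4^i\omega(R)\rfloor$ for every child $R$ of a cube in these families.

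Given the earlier families, $\mathcal G_l$ is a subset of a known set of size at most $CN_l$. Its children contribute at most $CN_l$ integers in $[0,s4^{i-l}]$. The logarithm of the number of records is therefore at most
$$C\sum_{l<i}N_l\big(1+\log(1+s4^{i-l})\big)\le CN_i\log s.$$

Suppose $\mu,\mu'$ have the same record, and apply (2) to $\mu_i,\mu_i'$. The cube $Q$ contributes zero to the sum. Each recorded child contributes at most $4^{-i}/s$. Both histograms are uniform on each $R\in\mathcal R_i$, so the strict descendants of $R$ together contribute one third of its term. Hence
$$W(\mu_i,\mu_i')\le CN_i^{-1/d}/\sqrt s.$$
It follows that two measures with the same record and with $e_i^2\le C_1/s$ are within $C_2N_i^{-1/d}/\sqrt s$, for some $C_2=C_2(d)\ge1$.

**Choosing the scales.** Put $x_j=2^j/(\delta\sqrt s)\ge2$, and let $i(j)$ be the least $i$ with $N_i^{1/d}\ge C_2x_j$. Since $N_{i+1}^{1/d}\le2N_i^{1/d}$, we have $N_{i(j)}^{1/d}<2C_2x_j$. The indices $i(1),\dots,i(s)$ are thus distinct.

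By (5), the sets $\mathcal E_j=\{\mu:e_{i(j)}(\mu)^2\le C_1/s\}$ cover $\mathcal P(Q)$. Splitting $\mathcal E_j$ by its $i(j)$-th records gives at most $\exp(Cx_j^d\log s)$ sets of diameter at most $2^{-j}\delta$. ∎

## D Proof of Theorem 4.2

### D.1 The Construction

Put $n=12kw$, $N=n+m$ and $h_t=t^{-1/d}/30$. Choose $J$ with $4^{-J}\le\varepsilon/2$.

A cube of side $1/5$ contains $2t$ cubes of side $h_t$ at mutual distance at least $h_t$. Take three cubes of side $1/5$ in $Q$, at mutual distance at least $1/5$. The set $S$ consists of the following points.

- The first cube holds two points for each of the last $w$ input positions, all $h_w$-separated.
- The second holds two points for each other input position, all $h_m$-separated.
- In the third, take $n$ cubes of side $h_n$ at mutual distance at least $h_n$, with lower corners $p_t$. Include all points $p_t+h_n\sum_{j=1}^J4^{-j}v_j$ with $v_j\in\{0,1\}^d$.

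For distinct points, let $u=h_m$ if both lie in the second cube. If both lie in the third, let $u=h_n$ when their indices $t$ differ, and $u=h_n4^{-j}/2$ when they have the same $t$ and first differ at $v_j$. In all other cases, let $u=h_w$. Since $h_w\ge\max(h_m,h_n)$, this is an ultrametric, and it is bounded by the distance.

A label is $a=(a_0,\dots,a_J)$. Here $a_0=i$ is an input index, and $a_j$ lists the $j$-th base-4 digits of all $dkw$ target coordinates.

Encode $i$ in $m$ bits, and let these bits select one point at each input position. This defines $\mathbf X^i$. For $j\ge1$, encode the $2dkw$ bits of $a_j$ in $dn$ bits, and use them as the vectors $v_j$ of the $n$ prompt tokens. This defines $\mathbf P$, independently of $i$. Set $\mu_a=\mathrm M([\mathbf P,\mathbf X^i])$.

For each of the last $w$ positions, let $g_a$ send both of its points to the corresponding token of $\mathbf Y^i$, truncated to $J$ digits. Let $g_a=\mathbf0$ elsewhere. For labels first differing at level $j$, put
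$$U(a,a')=4^{-j-1}h_w\sqrt{w/N}.$$

We check Proposition 2.3 with $\Lambda=16/h_w$.

1. Points with different images under $g_a$ have $u=h_w$, which gives Condition 1.
2. If $j=0$, at least $m/4$ tokens of $\mu_a$ are at $u$-distance at least $h_m$ from $\operatorname{supp}\mu_{a'}$. If $j\ge1$, at least $n/4$ tokens are at $u$-distance at least $h_n4^{-j}/2$ from it. Condition 2 follows because $h_t\sqrt t$ increases with $t$.
3. The difference $g_a-g_{a'}$ has norm at most $4^{1-j}$. It vanishes outside the first cube, whose mass is always $w/N$. This gives Condition 3.

Taking $\eta=\varepsilon/2$ proves (a).

### D.2 The Converse

Demand the outputs $\mathbf0$ and $\mathbf1$ at two of the last $w$ positions of $\mathbf X^1$. By (1), their input tokens are at distance at least $1/(2L)$. Hence $w\le(2L+1)^d$.

Now let $w=m$ and $i\ne i'$. Demand $\mathbf0$ at all positions of $\mathbf X^i$, and $\mathbf1$ at all positions of $\mathbf X^{i'}$. A successful pre-prompt still works after permuting either input. Match the two inputs optimally and apply Lemma 2.2, with $N$ the total length:
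$$\tfrac12\sqrt{m/N}\le L\sqrt{m/N}\;W\big(\mathrm M(\mathbf X^i),\mathrm M(\mathbf X^{i'})\big).$$
The input measures are therefore $1/(2L)$-separated. Proposition 3.2 with $s=2$ and $\delta=1/(2L)$ gives $\log k\le CL^d$. ∎

## E Proof of Theorem 4.4

### E.1 The Lower Bound

Suppose $\tau\in\mathcal T(L)$ memorizes distributions on $k$ inputs. Theorem 5.2 gives $L\ge cB^{d/(d+2)}$. Put $s=\lfloor B/2\rfloor-1\ge2$. If $k<s$, this already implies the claimed bound, so assume $k\ge s$.

Apply Proposition 3.2 with $\delta=2^{-s}/(4L)$. For $1\le j\le s$, put $\rho_j=2^{-s-j}\ge4\varepsilon$. Choose $s$ disjoint groups of $\lfloor k/s\rfloor$ inputs. For group $j$, consider lists drawn from a fixed packing given by Proposition 3.1 at scale $\rho_j$. There are at least $\exp(c\lfloor k/s\rfloor\rho_j^{-d})$ such lists.

A pre-prompt of length $n$ gives the contexts
$$(1-\theta)\mathrm M(\mathbf P)+\theta\,\mathrm M(\mathbf X^i),\qquad\theta=\frac m{m+n}.$$
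Changing $(\mathbf P,\theta)$ to $(\mathbf P',\theta')$ moves each context by at most
$$W(\mathrm M(\mathbf P),\mathrm M(\mathbf P'))+|\theta-\theta'|^{1/2}.$$

Classify the pre-prompts with $\mathrm M(\mathbf P)\in\mathcal E_j$ by their covering set and by an interval of length $(\rho_j/(4L))^2$ containing $\theta$. The number of classes is at most
$$\exp\Big(C\Big(\frac L{\rho_j\sqrt s}\Big)^d\log s\Big).$$
Within a class, contexts differ by at most $\rho_j/(2L)$ and outputs by at most $\rho_j/2$. Since $\rho_j/2+2\varepsilon\le\rho_j$, a class achieves at most one of the lists for group $j$.

Suppose every group $j$ had a list achieved by no pre-prompt with $\mathrm M(\mathbf P)\in\mathcal E_j$. Combining these lists, with arbitrary targets on unused inputs, would give an inaccessible list, because the $\mathcal E_j$ cover $\mathcal P(Q)$. So for some $j$ there are at least as many classes as lists. Taking logarithms and cancelling $\rho_j^{-d}$ gives
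$$\lfloor k/s\rfloor\le C(L/\sqrt s)^d\log s.$$
Since $s$ is comparable to $B$, this gives the second term of the lower bound.

### E.2 One Source for All Targets

Put $J=\lceil B\rceil+2$, $\Sigma=\{0,1\}^d$ and $b=2^d$. Let $\lambda$ be uniform on $\Sigma^J$. Call a map $\Sigma^J\to\Sigma^J$ *sequential* if its $j$-th output letter depends only on the first $j$ input letters.

**Lemma E.1.** *For every probability measure $\nu$ on $\Sigma^J$, there are sequential maps $f_0,\dots,f_J$ with*
$$\frac1{J+1}\sum_{\alpha=0}^J(f_\alpha)_\sharp\lambda\le2\nu.$$

*Proof.* Give each word $y$ of length $J$ the capacity $n_y=\lfloor2(J+1)b^J\nu(y)\rfloor$. For shorter words, put
$$n_y=\Big\lfloor\frac1b\sum_{x\in\Sigma}n_{yx}\Big\rfloor.$$
The quantity $b^{-j}\sum_{y\in\Sigma^j}n_y$ is at least $2(J+1)-1$ for $j=J$. It loses at most one when $j$ decreases by one. Therefore $n_\varnothing\ge J+1$.

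Define the maps letter by letter. We maintain that at most $n_y$ pairs $(\alpha,v)\in\{0,\dots,J\}\times\Sigma^j$ are sent to each $y\in\Sigma^j$. This holds for $j=0$. The pairs sent to $y$ have at most $bn_y\le\sum_xn_{yx}$ one-letter extensions, so these can be distributed among the words $yx$ within their capacities.

At the last level, $y$ receives mass at most $n_y/((J+1)b^J)\le2\nu(y)$. ∎

Identify an output word $y$ with the point $\sum_j2^{-j}y_j\in Q$. Put $p_t=2^{-t}$ for $1\le t<2J$, and $p_{2J}=2^{1-2J}$. A *program* is a family $f=(f_{t,\alpha})$ of sequential maps, with $1\le t\le2J$ and $0\le\alpha\le J$. It generates the measure
$$\nu_f=\sum_{t,\alpha}\frac{p_t}{J+1}(f_{t,\alpha})_\sharp\lambda.$$

Every $\nu\in\mathcal P(Q)$ is within $\varepsilon/2$ of some $\nu_f$. Indeed, truncating to $J$ binary digits costs at most $2^{-J}$. Lemma E.1 writes the truncated measure as one half of an average of pushforwards, plus one half of another probability measure. Apply the lemma to that remainder and continue. After $2J$ steps the unmatched mass is at most $4^{-J}$, which costs at most another $2^{-J}$.

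### E.3 The Upper Bound

**Labels and codes.** A label $a$ consists of an index $i\le k$ and programs $f^1,\dots,f^k$. Put $a_0=i$. For $1\le j\le J$, let $a_j$ list the tables of the $j$-th output letters of all the maps. For every $j\ge0$, the message $a_j$ has at most $2dkJ(J+1)b^j$ bits.

Let $s$ now be the least integer with $b^s\ge12dkJ$. Encode $a_j$ in $(J+1)b^{j+s}$ bits, viewed as a function
$$\operatorname{code}^a_j:\{0,\dots,J\}\times\Sigma^{j+s}\to\{0,1\}.$$

**Tokens.** A *site* is a tuple $(t,\alpha,j,\beta)$ with $t,\alpha$ as above and $\beta\in\{0,1\}$. We allow $0\le j\le J$ when $t=1$, and only $j=J$ otherwise. There are $O(J^2)$ sites. Give them subcubes of $Q$ of side $2h$, at mutual distance at least $h$, where $h=cJ^{-2/d}$.

In a site with third entry $j$, define the decreasing gaps
$$\gamma_l=h\left(\frac{2^{-l}}{J+s}+2^{-j-s}\mathbf1_{l\le j+s}\right),\qquad1\le l\le J+s.$$
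Put $D_{J+s}=0$ and $D_{l-1}=2D_l+\gamma_l$. Then $D_0=\sum_l2^{l-1}\gamma_l\le2h$. Place each word $v\in\Sigma^{J+s}$ at offset
$$\sum_l(D_l+\gamma_l)v_l$$
from the lower corner of the site. Since $\sum_{l'>l}(D_{l'}+\gamma_{l'})=D_l$, these points fit in the site. Words first differing at letter $l$ are at distance at least $\gamma_l$.

Let $S$ be the set of all these points. Put $u=\gamma_l$ for words in one site first differing at $l$, and $u=h$ between sites. As $\gamma_1\le h$, this is an ultrametric bounded by the distance.

**Contexts.** Define $\mu_a$ by the following experiment.

1. Independently draw $t$ with probabilities $p_t$, a uniform $\alpha$, and a uniform word $v\in\Sigma^{J+s}$.
2. If $t=1$, draw $j$ uniformly from $\{0,\dots,J\}$. Otherwise put $j=J$.
3. Output the point with word $v$ in the site $(t,\alpha,j,\operatorname{code}^a_j(\alpha,v_{\le j+s}))$.

The probabilities of $(t,\alpha,j,v)$ are rational and independent of $a$. Clearing denominators turns $\mu_a$ into a sequence. Its tokens with $j=0$ depend only on $i$, and we take them as $\mathbf X^i$. The other tokens depend only on the programs, and we take them as $\mathbf P$.

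Let $g_a$ send the word $v$ in the site $(t,\alpha,j,\beta)$ to $f^i_{t,\alpha}(v_{\le J})$. Then $(g_a)_\sharp\mu_a=\nu_{f^i}$.

**The three conditions.** For labels first differing at level $j$, put
$$U(a,a')=\frac{h\,2^{-j-s}}{\sqrt{8(J+1)}}.$$

1. Words in one site first differing at $l$ have images within $2^{1-l}\le2(J+s)\gamma_l/h$. Images from different sites are within one. Condition 1 holds if $\Lambda\ge2(J+s)/h$.
2. With probability at least $1/(8(J+1))$, the experiment selects $t=1$, the level $j$, and a place where the two codes differ. No point of $\operatorname{supp}\mu_{a'}$ then shares both the site and the first $j+s$ letters of the resulting token. Its $u$-distance from that support is at least $h2^{-j-s}$. This gives Condition 2.
3. If $j\ge1$, the labels have the same index $i$, and their maps agree in the first $j-1$ output letters. Hence $\|g_a-g_{a'}\|\le2^{1-j}$ everywhere, which also holds for $j=0$. Condition 3 holds if $\Lambda\ge2^{s+1}\sqrt{8(J+1)}/h$.

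Since $s\le2^s\le C(kJ)^{1/d}$, we can take
$$\Lambda\le C\big(J^{1+2/d}+\sqrt J\,(kJ^3)^{1/d}\big).$$
Apply Proposition 2.3 with $\eta=\varepsilon/2$. Given targets $\nu_1,\dots,\nu_k$, choose programs with $W(\nu_{f^i},\nu_i)\le\varepsilon/2$. Their pre-prompt achieves all $k$ targets to accuracy $\varepsilon$. ∎

## F Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Put $\eta=\theta2^{-(d+1)s-4}$. Around each atom of $\sigma_j$, take the closed ball of radius $2^{-j-2}$. These balls are at mutual distance at least $2^{-j-1}$.

An optimal coupling of $\sigma_j$ and $\sigma_j'$ moves mass at most $2^{j+2}\eta$ farther than this radius. So $\sigma_j'$ has mass at most $2^{j+2}\eta$ outside the balls. It has mass at most $2^{-jd}+2^{j+2}\eta\le2\cdot2^{-jd}$ in each ball.

Let $E$ be the set of $x\in\operatorname{supp}\lambda$ such that, for every $j$, the point $f_j(x)$ lies in one of the balls at level $j$. Then
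$$\lambda(E)\ge1-2^{s+3}\eta/\theta\ge1/2.$$
Let $p$ be $\lambda$ conditioned on $E$. Let $\mathcal C_j$ be the partition of $E$ according to the balls containing $f_1(x),\dots,f_j(x)$. These partitions are nested, and every $A\in\mathcal C_j$ satisfies
$$p(A)\le4\cdot2^{-jd}/\theta.$$
Distinct cells of $\mathcal C_j$ are at distance at least $2r_j$, where $r_j=2^{-j-2}/L$.

Write $A^r=A+(-r,r)^d$. The sets $A^{r_j}$, for $A\in\mathcal C_j$, are disjoint. Define
$$H_j=\sum_{A\in\mathcal C_j}p(A)^{1-1/d}\operatorname{Vol}(A^{r_j})^{1/d},\qquad H_{s+1}=0.$$
For $j<s$ and $A\in\mathcal C_j$, Hölder's inequality gives
$$\sum_{\substack{A'\in\mathcal C_{j+1}\\A'\subset A}}p(A')^{1-1/d}\operatorname{Vol}\big((A')^{r_j/2}\big)^{1/d}\le p(A)^{1-1/d}\operatorname{Vol}(A^{r_j/2})^{1/d}.$$
The set $A^{r_j}$ is the Minkowski sum of $A^{r_j/2}$ and a cube of side $r_j$. The Brunn–Minkowski inequality therefore gives
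$$\operatorname{Vol}(A^{r_j})^{1/d}\ge\operatorname{Vol}(A^{r_j/2})^{1/d}+r_j.$$
Consequently, for every $j\le s$,
$$H_j-H_{j+1}\ge r_j\sum_{A\in\mathcal C_j}p(A)^{1-1/d}\ge r_j\Big(\max_{A\in\mathcal C_j}p(A)\Big)^{-1/d}\ge\frac{(\theta/4)^{1/d}}{4L}.$$
A last application of Hölder's inequality gives $H_1\le\operatorname{Vol}(Q^{r_1})^{1/d}=1+1/(4L)$. Summing over $j$ proves the lemma. ∎

*Proof of Theorem 5.2.* Put
$$\theta=(4L)^{-2},\qquad s=\big\lfloor(4L+1)(4/\theta)^{1/d}\big\rfloor+1.$$
Then $s=O(L^{1+2/d})$. For a sufficiently large constant in the theorem, $\varepsilon\le\theta2^{-(d+1)s-4}$.

Suppose that for each $j\le s$, a pre-prompt $\mathbf P_j$ achieves $(\sigma_j,\delta_{\mathbf0})$. Let $\theta_j$ be the fraction of the tokens of $[\mathbf P_j,\mathbf X^1]$ that belong to the input. The two contexts are within $\sqrt{\theta_j}$ of each other, while $W(\sigma_j,\delta_{\mathbf0})\ge1/2$. Thus
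$$L\sqrt{\theta_j}\ge1/2-2\varepsilon\ge1/4,$$
so $\theta_j\ge\theta$.

Let $\lambda=\mathrm M(\mathbf X^1)$, and let $f_j$ send each token of $\mathbf X^1$ to its output in $\tau([\mathbf P_j,\mathbf X^1])$. By (1), this map is well defined and $L$-Lipschitz. The measure $\sigma_j'=\mathrm M(\tau([\mathbf P_j,\mathbf X^1]))$ dominates $\theta(f_j)_\sharp\lambda$ and is within $\varepsilon$ of $\sigma_j$. Lemma 5.1 now contradicts the choice of $s$. ∎
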